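\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Testing the single-index model for the extreme value index without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The single-index model is used in extreme value index (EVI) regression because an unrestricted EVI function of many covariates cannot be estimated accurately. We ask whether the model can nevertheless be tested against that unrestricted alternative. For Pareto-type tails with second-order parameter $\beta$, and an EVI function of $p$ covariates with H\"older smoothness $s\ge1$, we determine the minimax $L_2$ separation rate. The rate deteriorates with $p$ only until $p=s(4+2/\beta)$. It then stays at $n^{-\beta/(4\beta+2)}$, the square root of the optimal rate for estimating an EVI without covariates. If $s\ge2$, this holds with constants free of $p$ for all $p\le n^{\beta/(2\beta+1)}/\log n$. If $s<2$, any dimension in this range that exceeds $\log n$ costs exactly a factor $(\log n)^{(2-s)(2s+1)/(4s)}$.
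\end{abstract}

{\it Keywords: Extreme value index; Localization lemma; Minimax testing; Overdispersion; Pareto-type model; Single-index model}

{\it MSC codes: 62G10, 62G20, 62G32}

\section{Introduction}

The risk of a very large loss is governed by the tail of its distribution. For a heavy tail, the decisive quantity is the extreme value index (EVI), which is usually estimated by the method of Hill (1975). Only the largest observations are informative, and even these are only approximately Pareto distributed. As a result, the best rate of estimation from $n$ observations is $n^{-\beta/(2\beta+1)}$, where $\beta>0$ measures the accuracy of the Pareto approximation (Hall and Welsh 1984).

The shortage of data becomes severe when the EVI depends on many covariates, and some structure must then be imposed. Wang and Tsai (2009) used a log-linear model. Yoshida (2022) proposed the single-index model, in which the EVI is an unknown function of one linear combination of the covariates, while the rest of the conditional distribution may depend on all of them. Gardes and Podgorny (2025) considered several linear combinations. Yoshida (2022) also examined by simulation how the fit behaves when the model is wrong. This raises the question of whether one can tell from the data that it is wrong. The obvious check is a comparison with a fully nonparametric fit, but the inaccuracy of that fit is the reason for adopting the model. Does the curse of dimensionality return when the single-index assumption is tested?

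Several related tests are available. De Haan and Zhou (2021) and Yang (2026) tested the constancy of the EVI, and Momoki and Yoshida (2024) tested hypotheses within a varying coefficient model. The closest work is that of Peng et al.\ (2026), who tested parametric EVI models in a conditional Hall class and studied power against fixed and local alternatives. To our knowledge, neither the single-index hypothesis nor the effect of the dimension on the best uniform power has been studied. In mean regression, the minimax rate for testing a parametric model against $s$-smooth alternatives is $n^{-2s/(4s+p)}$ for $p\le4s$. The rate $n^{-1/4}$ is available in any dimension if the error variance is known. See Guerre and Lavergne (2002) and Baraud et al.\ (2003).

We show that the curse of dimensionality stops at a finite dimension. For fixed $p\ge2$ and $s\ge1$, the smallest $L_2$ distance from the single-index model that can be detected uniformly is of order
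\begin{equation}
r_{n,p}=n^{-1/\{2+1/\beta+\min(p,p_*)/(2s)\}},\qquad p_*=s(4+2/\beta).\label{rate}
\end{equation}
For $p\ge p_*$, this equals $n^{-\beta/(4\beta+2)}$. We also let $p$ grow, up to a power of $n$. The rate is unchanged if $s\ge2$. If $s<2$, it is multiplied by a power of $\log n$, which we determine exactly for $p\ge\log n$.

The reason is that the Pareto approximation plays the role of a known error variance. Correctly standardized log-excesses are nearly standard exponential, so errors in the fitted EVI appear as overdispersion, wherever they are located. Overdispersion tests are classical (Cox 1983, Chesher 1984), and the Laguerre polynomial that we use was applied to duration data by Kiefer (1985). The new difficulty is that the exceedances are selected by the error that we wish to detect. A region in which the tail is lighter than fitted contributes almost no exceedances. It can be seen only through the thin layer that separates it from the region of good fit. Our main technical result, Lemma \ref{untilt}, bounds the hidden error by the visible error, with constants free of $p$. Its proof uses the localization lemma of Lov\'asz and Simonovits (1993).

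Section 2 formulates the problem and constructs the test. Section 3 gives the upper and lower bounds, and Section 4 concludes. The Appendix contains the tools, the technical lemmas and the proofs of the theorems.

\section{Test of the Single Index Model}

\subsection{Model setting}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $Y>0$ and $X\in{\cal X}=[0,1]^p$. We assume that
\begin{equation}
P(Y>y|X=x)=\ell_0(x)\,y^{-1/\gamma(x)}\{1+R(y|x)\},\qquad y\ge1,\label{model}
\end{equation}
where $\gamma$ is the EVI function and $R(y|x)\to0$ as $y\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and for the induced operator norm of a multilinear form. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $L_2({\cal X})$ and $L_\infty({\cal X})$.

Fix $s\ge1$, $H>0$ and $0<\gamma_-<\gamma_+$, and let $d$ be the largest integer strictly less than $s$. For a convex set ${\cal A}$, let ${\cal H}({\cal A})$ consist of the functions $\gamma:{\cal A}\to[\gamma_-,\gamma_+]$ such that
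\[
\|\nabla^j\gamma(x)\|\le H\quad(1\le j\le d),\qquad
\|\nabla^d\gamma(x)-\nabla^d\gamma(x')\|\le H\|x-x'\|^{s-d}
\]
for all $x,x'\in{\cal A}$. The single-index model is
\[
{\cal G}=\{x\mapsto g(x^\top\theta):\ g\in{\cal H}(\mathbb R),\ \|\theta\|=1\}\subset{\cal H}({\cal X}).
\]
With $\Delta(\gamma)=\inf_{G\in{\cal G}}\|\gamma-G\|_2$, we test
\[
H_0:\gamma\in{\cal G}\qquad\mbox{against}\qquad H_1(\delta):\gamma\in{\cal H}({\cal X}),\ \Delta(\gamma)\ge\delta .
\]

\noindent{\bf Remark 1}

As in Yoshida (2022, Remark 1), the hypothesis concerns the EVI alone. Under $H_0$, the functions $\ell_0$ and $R$ may depend on all coordinates of $x$. A test of conditional independence of $Y$ and $X$ given $X^\top\theta$ would therefore address a different hypothesis.

\subsection{Estimation procedure}

Let $r$ and $\tau$ be small positive numbers, to be chosen in Section 2.4, and put
\[
m=\lfloor n/2\rfloor,\qquad t=\log(1/\tau),\qquad k=m\tau .
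\]
We fit the model to the first $m$ observations. Let ${\cal N}\subset{\cal G}$ be an $r$-net of ${\cal G}$ for $\|\cdot\|_\infty$ of minimal cardinality. For $G,G'\in{\cal N}$, write $u=t\min(G,G')$ and define
\[
\Psi(G,G')=\sum_{i=1}^m\{G'(X_i)-G(X_i)\}\Big\{\log Y_i-u(X_i)-\frac{G(X_i)+G'(X_i)}2\Big\}I\{\log Y_i>u(X_i)\}.
\]
Then $\Psi(G,G')=-\Psi(G',G)$, and a positive value favors $G'$ over $G$. Our estimator is
\[
\hat\gamma=\argmin_{G\in{\cal N}}\ \max_{G'\in{\cal N}}\Psi(G,G'),
\]
with ties broken in a fixed order. The minimax use of an antisymmetric comparison is borrowed from Baraud et al.\ (2017). The comparison $\Psi$ is chosen so that $\ell_0$ need not be estimated.

\subsection{Testing procedure}

Exceedances of a common threshold concentrate where $\gamma$ is largest (Yang 2025). We therefore use the threshold $\exp\{t\hat\gamma(x)\}$. For $m<i\le2m$, let
\[
E_i=\frac{\log Y_i}{\hat\gamma(X_i)}-t,\qquad I_i=I(E_i>0).
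\]
With all sums taken over these indices, define
\[
T_0=\frac1k\sum_iI_i,\qquad T_2=\frac1k\sum_i\Big(1-2E_i+\frac{E_i^2}2\Big)I_i .
\]
When $p<p_*$, we need one more statistic. Divide ${\cal X}$ into cubes of side $1/J$, where $J=\lceil r^{-1/s}\rceil$. Let $\Pi$ be the orthogonal projection of $L_2({\cal X})$ onto the piecewise polynomials of degree at most $d$, with kernel $\Pi(x,x')$. Set
\[
T_1=\frac1{m(m-1)\tau^2}\sum_{i\ne j}(E_i-1)(E_j-1)I_iI_j\,\Pi(X_i,X_j).
\]
The test $\phi_n$ rejects $H_0$ if
\begin{equation}
T_0<\frac1{8B^2},\qquad\mbox{or}\quad T_2>K\tau^\beta,\qquad\mbox{or}\quad p<p_*\ \mbox{and}\ T_1>Kr^2.\label{test}
\end{equation}
Here $B$ and $\beta$ are the constants in (C1) and (C2) below, and $K$ is a critical value.

\medskip
\noindent{\bf Remark 2}

If $W$ is exponential with mean $\varrho$, then $E[1-2W+W^2/2]=(1-\varrho)^2$. Thus $T_2$ estimates a weighted integral of $(1-\gamma/\hat\gamma)^2$ without any smoothing over ${\cal X}$. The weight is proportional to the exceedance probability. The count $T_0$ guards against the case in which this weight is small nearly everywhere.

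\subsection{Tuning parameter selection}

We take $r=r_{n,p}$ from (\ref{rate}). We define $\tau$ by $\tau^\beta=r$ if $p<p_*$, and by $\tau^\beta=r^2$ if $p\ge p_*$. The second threshold is higher because overdispersion is quadratic in the error and must still dominate the bias of the Pareto approximation. These choices give
\begin{equation}
kr^2\asymp\begin{cases}r^{-p/(2s)},&p<p_*,\\ r^{-2}=n^{\beta/(2\beta+1)},&p\ge p_*,\end{cases}
\qquad \frac{\log n}{4\beta+2}\le t\le\frac{\log n}{2\beta+1}.\label{tuning}
\end{equation}

\section{Asymptotic Theory}

Fix $A>0$, $B>1$ and $\beta>0$. Our conditions are as follows.
\begin{enumerate}
\item[(C1)] The density $f$ of $X$ satisfies $1/B\le f\le B$ on ${\cal X}$.
\item[(C2)] In (\ref{model}), $1/B\le\ell_0(x)\le B$ and $|R(y|x)|\le Ay^{-\beta/\gamma(x)}$ for all $x\in{\cal X}$ and $y\ge1$.
\item[(C3)] $\gamma\in{\cal H}({\cal X})$.
\item[(C4)] $2\le p\le n^{\beta/(2\beta+1)}/\log n$.
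\end{enumerate}

Condition (C2) is a conditional form of the class of Hall and Welsh (1984). It is implied by the Hall class assumption of Yoshida (2022) for some $A$ and $B$, with $\beta$ equal to the constant $\beta_{inf}$ of that paper. No continuity in $x$ is required of $f$, $\ell_0$ or $R$. Because (C3) uses operator norms, it restricts $\gamma$ along each line in the same way for every $p$. The upper bound in (C4) allows the null model to be fitted accurately enough.

For a test $\phi$, let
\[
{\cal R}(\phi,\delta)=\sup_{H_0}E[\phi]+\sup_{H_1(\delta)}E[1-\phi],
\]
where both suprema are over distributions satisfying (C1)--(C3). Put
\[
\eta=\frac{(2-s)_+(2s+1)}{4s}.
\]
The constants in the next two theorems depend only on $\alpha$ and $(s,\beta,A,B,H,\gamma_-,\gamma_+)$. In particular, they do not depend on $p$.

\begin{theorem}\label{upper}
Let $\alpha\in(0,1)$. There exist $K$, $C^*$ and $n_0$ such that, for $n\ge n_0$ and all $p$ satisfying (C4), the test (\ref{test}) satisfies
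\[
{\cal R}\big(\phi_n,\ C^*r_{n,p}(\log n)^\eta\big)\le\alpha .
\]
If $p\le c_0\log n/\log\log n$, where $c_0=\beta/(32\beta+16)$, then ${\cal R}(\phi_n,C^*r_{n,p})\le\alpha$.
\end{theorem}

Neither the power of $n$ nor the power of $\log n$ can be improved.

\begin{theorem}\label{lower}
Let $\alpha\in(0,1)$. There exist $c_*>0$ and $n_0$ such that, for $n\ge n_0$, all $p$ satisfying (C4) and every test $\phi$,
\[
{\cal R}(\phi,\ c_*r_{n,p})\ge1-\alpha .
\]
If $p\ge\log n$, then ${\cal R}(\phi,c_*r_{n,p}(\log n)^\eta)\ge1-\alpha$.
\end{theorem}

Within the range (C4), the minimax separation rates are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
Dimension&$s\ge2$&$1\le s<2$\\
\hline
$p\le p_*$&$n^{-1/\{2+1/\beta+p/(2s)\}}$&$n^{-1/\{2+1/\beta+p/(2s)\}}$\\
$p_*\le p\le c_0\log n/\log\log n$&$n^{-\beta/(4\beta+2)}$&$n^{-\beta/(4\beta+2)}$\\
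$c_0\log n/\log\log n<p<\log n$&$n^{-\beta/(4\beta+2)}$&between the adjacent entries\\
$p\ge\log n$&$n^{-\beta/(4\beta+2)}$&$n^{-\beta/(4\beta+2)}(\log n)^\eta$\\
\hline
\end{tabular}
\end{center}

For example, let $\beta=1$, so that an EVI without covariates is estimable at the rate $n^{-1/3}$. If $s=2$, the separation rate is $n^{-4/(12+p)}$ for up to twelve covariates. It is $n^{-1/6}$ for any number of covariates between twelve and $n^{1/3}/\log n$. For Lipschitz functions, it is $n^{-1/6}$ in every fixed dimension $p\ge6$, and $n^{-1/6}(\log n)^{3/4}$ for $p\ge\log n$. Thus $s=2$ is exactly the smoothness needed for a rate that is free of the dimension in this range.

All distributions used for Theorem \ref{lower} have uniform covariates, continuous $\ell_0$ and exactly Pareto tails beyond a finite point. The null distributions among them have a constant EVI. The proof of Theorem \ref{upper} also applies to any subset of ${\cal G}$. Hence both theorems hold for every submodel of ${\cal G}$ that contains the constant functions, including the hypothesis of a constant EVI.

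\medskip
\noindent{\bf Remark 3}

Although $n^{-\beta/(4\beta+2)}$ does not involve $s$, smoothness cannot be dropped. This differs from mean regression with known variance. Suppose that $\gamma_+\ge(1+\beta)\gamma_-$. On the cubes of a fine partition of ${\cal X}$, independently set $\gamma=\gamma_+/(1+\beta)$ with a small fixed probability $\varpi$, and $\gamma=\gamma_+$ otherwise. Let $Y$ be exactly Pareto given $X$. For fixed $n$, as the cubes shrink, the averaged law of the sample converges in total variation to that of a sample with
\[
P(Y>y|X=x)=(1-\varpi)y^{-1/\gamma_+}\Big\{1+\frac{\varpi}{1-\varpi}\,y^{-\beta/\gamma_+}\Big\}.
\]
This is a null distribution. Meanwhile, $\Delta(\gamma)$ stays away from zero in probability, by the law of large numbers and the total boundedness of ${\cal G}$. Thus, without smoothness, even a fixed distance cannot be detected uniformly.

\section{Conclusion}

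The single-index assumption on the EVI can be tested against an unrestricted smooth alternative at a rate whose polynomial part stops deteriorating at the dimension $s(4+2/\beta)$. Beyond that dimension, an optimal test needs only the fitted single-index model, the number of exceedances, and two empirical moments of the standardized log-excesses.

These results concern what is statistically possible, and we have not studied finite-sample performance. The test uses the constants of the class, including $\beta$, and $\hat\gamma$ is defined by a search over a large net. Any estimator with values in ${\cal G}$ that satisfies Lemma \ref{pilot} can replace it, and it would be useful to verify that lemma for a penalized spline estimator. We have not determined the logarithmic factor for $s<2$ and $c_0\log n/\log\log n<p<\log n$, nor whether the upper bound in (C4) can be relaxed.

\subsection*{Appendix A: Covering and localization}

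Throughout the Appendix, $c$ and $C$ are positive constants that may change from line to line and depend only on $(s,\beta,A,B,H,\gamma_-,\gamma_+)$. We take $n$ sufficiently large. All asymptotic statements are uniform over (C1)--(C4). By Section 2.4,
\begin{equation}
r^2\le\tau^\beta\le r\le n^{-c},\qquad k\tau^{2\beta}\ge c,\qquad kr^2\ge n^c.\label{relations}
\end{equation}

We first bound the size of ${\cal N}$. The logarithm of the $r/4$-covering number of ${\cal H}([0,1])$ in the supremum norm is at most $Cr^{-1/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Since $|x^\top\theta|\le\sqrt p$, it suffices to cover the link $g$ separately on $2\lceil\sqrt p\rceil$ unit intervals. We also cover the unit sphere at radius $r/(4H\sqrt p)$. This gives an $r/2$-cover of ${\cal G}$, whose centers can be moved into ${\cal G}$ by doubling the radius. Hence
\begin{equation}
\log|{\cal N}|\le C(\sqrt p\,r^{-1/s}+p\log n)\le Ckr^2.\label{entropy}
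\end{equation}
The last step follows from (\ref{tuning}). It uses $p\ge2$ when $p<p_*$, and it uses $s\ge1$ and $p\le r^{-2}/\log n$ otherwise.

We next state the localization lemma (Lov\'asz and Simonovits 1993; Kannan et al.\ 1995, Theorem 2.1). Let $F_1$ and $F_2$ be lower semicontinuous integrable functions on $\mathbb R^p$ with positive integrals. Then there exist $x_0,x_1\in\mathbb R^p$ and an affine function $l:[0,1]\to[0,\infty)$ such that
\[
\int_0^1l(u)^{p-1}F_j((1-u)x_0+ux_1)\,du>0,\qquad j=1,2.
\]
Applying this to multiples of the standard Gaussian density gives the following statement.

\begin{enumerate}
\item[(L)] If two bounded continuous functions on $\mathbb R^p$ have positive standard Gaussian integrals, then both have positive integrals under some probability measure $\nu$ of the following kind. Either $\nu$ is a point mass, or it is carried by a segment and has a density $e^{-U(z)}$ in the arc length $z$, where $U$ is smooth and $U''\ge1$ in the interior.
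\end{enumerate}

\subsection*{Appendix B: Technical lemmas}

For a function $G:{\cal X}\to[\gamma_-,\gamma_+]$, write
\[
S_G(x)=P(\log Y>tG(x)|X=x),\qquad \epsilon_G(x)=\tau^{\beta G(x)/\gamma(x)}.
\]

\begin{lemma}\label{moments}
We have $\epsilon_G\le n^{-c}$ and $(2B)^{-1}\tau^{G/\gamma}\le S_G\le2B\tau^{G/\gamma}$. For every integer $j\ge1$,
\[
E[(\log Y-tG(x))_+^j|X=x]=j!\,\gamma(x)^jS_G(x)\{1+\vartheta_j(x)\},\qquad|\vartheta_j|\le4A\epsilon_G .
\]
At points where $|G-\gamma|=O(1/t)$, we have $S_G\asymp\tau$ and $\epsilon_G=O(\tau^\beta)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{moments}]
Clearly $\epsilon_G\le\tau^{\beta\gamma_-/\gamma_+}\le n^{-c}$. By (C2), for every $z\ge0$ the probability $P(\log Y>tG(x)+z|X=x)$ equals $\ell_0\tau^{G/\gamma}e^{-z/\gamma}$ up to a relative error of at most $A\epsilon_G\le1/2$. Taking $z=0$ gives the bounds on $S_G$, and integrating against $jz^{j-1}dz$ gives the moments. The last statement follows from $\tau^{G/\gamma}=\tau e^{-t(G-\gamma)/\gamma}$.
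\end{proof}

We describe the error of the fit by
\[
v=\frac{\hat\gamma}{\gamma}-1,\qquad M=\int_{\cal X}e^{-tv}dx,\qquad Q=\int_{\cal X}v^2e^{-tv}dx.
\]
Thus $S_{\hat\gamma}\asymp\tau e^{-tv}$, and $Q$ is the squared error as it appears among the exceedances. Splitting the integral at $v=-1/t$ gives
\begin{equation}
M\le e+t^2Q.\label{MQ}
\end{equation}

\begin{lemma}\label{pilot}
Under $H_0$, with probability $1-o(1)$, we have $\|v\|_2\le Cr$, $Q\le Cr^2$ and $M\ge1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pilot}]
Take $G_0\in{\cal N}$ with $\|G_0-\gamma\|_\infty\le r$. For $G\in{\cal N}$, put $D=G-G_0$, $S=S_{\min(G_0,G)}$ and ${\cal D}(G)=E[D(X)^2S(X)]$. Let $\psi$ be one summand of $\Psi(G_0,G)$. By Lemma \ref{moments},
\[
E[\psi|X]=S(-D^2/2+Db),\qquad b=\gamma-G_0+\gamma\vartheta_1 .
\]
Where $|D|\le1/t$, we have $Sb^2\le C\tau r^2$, and we use $Db\le D^2/4+b^2$. Elsewhere, $|b|\le Cn^{-c}\le|D|/4$. Therefore
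\[
E[\psi]\le-{\cal D}(G)/4+C\tau r^2 .
\]
Lemma \ref{moments} also gives $E|\psi|^j\le j!\,C^j{\cal D}(G)$ for $j\ge2$. By Bernstein's inequality (Boucheron et al.\ 2013, Theorem 2.10), with probability at least $1-e^{-y}$,
\[
\Psi(G_0,G)\le mE[\psi]+C\sqrt{m{\cal D}(G)y}+Cy .
\]
Take $y=\log|{\cal N}|+kr^2$ and use (\ref{entropy}). With probability $1-o(1)$,
\begin{equation}
\Psi(G_0,G)\le-m{\cal D}(G)/8+Ckr^2\qquad\mbox{for all }G\in{\cal N}.\label{tournament}
\end{equation}
On this event, the definition of $\hat\gamma$ yields
\[
-\Psi(G_0,\hat\gamma)=\Psi(\hat\gamma,G_0)\le\max_G\Psi(\hat\gamma,G)\le\max_G\Psi(G_0,G)\le Ckr^2 .
\]
Applying (\ref{tournament}) with $G=\hat\gamma$ gives ${\cal D}(\hat\gamma)\le C\tau r^2$. For this $G$, we have $S=\max(S_{G_0},S_{\hat\gamma})\ge c\tau(1+e^{-tv})$, so that $\int D^2(1+e^{-tv})dx\le Cr^2$. Where $|D|>r$, we have $v^2\le CD^2$. Elsewhere, $v^2(1+e^{-tv})\le Cr^2$. Hence $\|v\|_2^2+Q\le Cr^2$. Finally, Jensen's inequality gives $M\ge\exp(-t\|v\|_2)\ge1/2$.
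\end{proof}

From now on, let $m_0=1/(32B^4)$ and $a=\log(4/m_0)>1$. Lemmas \ref{stats}--\ref{untilt} hold for every value of $\hat\gamma\in{\cal G}$, whether or not $H_0$ is true.

\begin{lemma}\label{stats}
Conditionally on the first $m$ observations,
\[
\frac M{2B^2}\le E[T_0]\le2B^2M,\qquad cQ-C\tau^\beta\le E[T_2]\le C(Q+\tau^\beta),
\]
and $\Var T_0+\Var T_2\le CM/k$. If $p<p_*$ and $\|v\|_\infty\le a/t$, then also
\[
c\|v\|_2^2-Cr^2\le E[T_1]\le C(\|v\|_2^2+r^2),\qquad \Var T_1\le Cr^2(\|v\|_2^2+r^2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{stats}]
The bounds on $E[T_0]$, $\Var T_0$ and $\Var T_2$ follow directly from Lemma \ref{moments} and (C1). The same lemma gives
\[
E[(1-2E_i+E_i^2/2)I_i|X_i]=S_{\hat\gamma}\{(1-\gamma/\hat\gamma)^2+O(\epsilon_{\hat\gamma})\},
\]
and $(1-\gamma/\hat\gamma)^2\asymp v^2$. Where $|v|\le1/t$, we have $S_{\hat\gamma}\epsilon_{\hat\gamma}\le C\tau^{1+\beta}$. Elsewhere, $\epsilon_{\hat\gamma}=o(v^2)$. This proves the bounds on $E[T_2]$.

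For $T_1$, put $\xi_i=(E_i-1)I_i/\tau$, $\zeta(x)=f(x)E[\xi_i|X_i=x]$ and $D=\gamma-\hat\gamma$. Since now $\tau^\beta=r$, Lemma \ref{moments} gives
\[
\zeta=wD+O(r),\qquad w=\frac{fS_{\hat\gamma}}{\tau\hat\gamma}\asymp1,\qquad E[\xi_i^2|X_i]\le C/\tau .
\]
We have $E[T_1]=\|\Pi\zeta\|_2^2\le C(\|D\|_2^2+r^2)$. Taylor's theorem gives $\|D-\Pi D\|_2\le CJ^{-s}\le Cr$, because $p$ is bounded. Hence
\[
\|\Pi\zeta\|_2\|D\|_2\ge\langle\zeta,D\rangle-\|\zeta\|_2\|D-\Pi D\|_2\ge c\|D\|_2^2-Cr\|D\|_2-Cr^2 .
\]
Thus $\|\Pi\zeta\|_2\ge c\|D\|_2$ whenever $\|D\|_2\ge Cr$. Since $|D|\asymp|v|$, the bounds on $E[T_1]$ follow. The variance formula for a $U$-statistic gives
\[
\Var T_1\le C\|\Pi\zeta\|_2^2/k+C\,{\rm rank}(\Pi)/k^2 .
\]
Here $1/k\le r^2$, and ${\rm rank}(\Pi)\le Cr^{-p/s}\le Ck^2r^4$ by (\ref{tuning}).
\end{proof}

The next two lemmas recover $\|v\|_2^2$ from $Q$ under the condition
\begin{equation}
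M\ge m_0,\qquad Q\le e^{-\beta t/2}.\label{small}
\end{equation}
By (C3), $v$ is Lipschitz. If $s>1$, its gradient is H\"older continuous of order $\min(s,2)-1$. The constants do not depend on $p$.

\begin{lemma}\label{lowdim}
If (\ref{small}) holds and $p\le c_0\log n/\log\log n$, then $\|v\|_\infty\le a/t$. Consequently, $\|v\|_2^2\le e^aQ$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lowdim}]
The bound on $M$ implies that $v<a/t$ somewhere, and the bound on $Q$ implies that $v>-a/t$ somewhere. If $\|v\|_\infty>a/t$, continuity therefore gives a point $x$ with $|v(x)|=a/t$. The cube $x+t^{-2}({\cal X}-x)$ lies in ${\cal X}$ and has diameter $\sqrt p/t^2=o(1/t)$. On it, $1/(2t)\le|v|\le(a+1)/t$. Hence $Q\ge ct^{-2-2p}$. By (\ref{tuning}), $p\log t\le\beta t/8$, so $Q\ge ct^{-2}e^{-\beta t/4}$. This contradicts (\ref{small}).
\end{proof}

\begin{lemma}\label{untilt}
If (\ref{small}) holds, then $\|v\|_2^2\le Ct^{2\eta}Q$ in every dimension $p$.
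\end{lemma}

\begin{proof}[Proof of Lemma \ref{untilt}]
We may assume that $s\le2$. Let $\Phi:\mathbb R^p\to(0,1)^p$ apply the standard normal distribution function to each coordinate, and put $V=v\circ\Phi$. Integrals of functions of $v$ over ${\cal X}$ then become Gaussian integrals. The Jacobian of $\Phi$ is diagonal, and it is bounded and Lipschitz in the operator norm. Hence there is a constant $L$, free of $p$, such that $V$ is $L$-Lipschitz and, if $s>1$, $\|\nabla V(z)-\nabla V(z')\|\le L\|z-z'\|^{s-1}$.

\smallskip
{\it Step 1: reduction to a segment.} Suppose that $\|v\|_2^2>\Lambda Q$ for some $\Lambda>0$. We show that $\Lambda\le Ct^{2\eta}$. By (\ref{small}), both of the functions
\[
V^2-\Lambda V^2e^{-tV},\qquad e^{-tV}-\frac{m_0}2-\frac{m_0}4e^{\beta t/2}V^2e^{-tV}
\]
have positive Gaussian integrals. Take $\nu$ from (L), and put $M_\nu=\int e^{-tV}d\nu$ and $Q_\nu=\int V^2e^{-tV}d\nu$. Inequality (\ref{MQ}) also holds for $\nu$, so that
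\begin{equation}
\int V^2d\nu>\Lambda Q_\nu,\qquad M_\nu>m_0/2,\qquad Q_\nu\le Ce^{-\beta t/2}.\label{needle}
\end{equation}
If $\nu$ is a point mass, this gives $\Lambda<2/m_0$. Otherwise, we regard $V$ as a function of the arc length $z$. Let $\rho=e^{-U}$ and $F$ be the density and distribution function of $\nu$.

Splitting $M_\nu$ at $V=-1/t$ and $V=a/t$ gives
\[
m_0/2<M_\nu\le e^{-a}+e\,\nu(V\le a/t)+t^2Q_\nu .
\]
Hence $\nu(V\le a/t)\ge m_0/12$. With $c_1=m_0/36$, we can therefore choose $z_0$ such that $V(z_0)\le a/t$ and $c_1\le F(z_0)\le1-c_1$. By symmetry and (\ref{needle}), it suffices to prove that
\begin{equation}
\int_{z_0}^\infty V^2d\nu\le Ct^{2\eta}Q_\nu.\label{right}
\end{equation}
Let $z_1$ be the first point to the right of $z_0$, in the interior of the segment, at which $V=(a+1)/t$. Up to that point, $V^2\le e^{a+1}V^2e^{-tV}$. So (\ref{right}) holds if there is no such point, and otherwise only the integral over $z>z_1$ remains to be bounded.

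\smallskip
{\it Step 2: the density decreases quickly beyond $z_1$.} Since $\rho$ is log-concave, so is $F$. Thus $\rho/F$ is nonincreasing, and $\rho\ge c_1\rho(z_1)$ on $[z_0,z_1]$. It follows that
\begin{equation}
Q_\nu\ge c\rho(z_1)\int_{z_0}^{z_1}V^2dz.\label{layer}
\end{equation}
The interval $[z_1-1/(Lt),z_1]$ lies in $[z_0,z_1]$, and $V\ge a/t$ on it. Hence (\ref{needle}) and (\ref{layer}) give $\rho(z_1)\le Ct^3e^{-\beta t/2}$. Put $\lambda=U'(z_1)$. Because $U''\ge1$,
\begin{equation}
\rho(z_1+y)\le\rho(z_1)\exp(-\lambda y-y^2/2),\qquad y\in\mathbb R.\label{decay}
\end{equation}
If $\lambda\le0$, this would give $c_1\le F(z_1)\le C\rho(z_1)$, which is false for large $t$. So $\lambda>0$. Integrating (\ref{decay}) over $\mathbb R$ gives $1\le\sqrt{2\pi}\rho(z_1)e^{\lambda^2/2}$, and hence $\lambda^2\ge\beta t/2$. Integrating it over $z_1+y\ge z_0$ gives $c_1\le\rho(z_1)e^{\lambda(z_1-z_0)}/\lambda$, and hence $\lambda(z_1-z_0)\ge1$. With $h=1/\lambda$, we have shown that
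\[
h\le Ct^{-1/2},\qquad[z_1-h,z_1]\subset[z_0,z_1].
\]

{\it Step 3: comparison of the two sides of $z_1$.} Put $V_1=(a+1)/t$. Let $V_1'=V'(z_1)$ if $s>1$, and $V_1'=0$ if $s=1$. Then $|V(z_1+y)-V_1-V_1'y|\le L|y|^s$. By (\ref{decay}),
\begin{equation}
\int_{z_1}^\infty V^2d\nu\le C\rho(z_1)\big\{hV_1^2+h^3(V_1')^2+h^{2s+1}\big\}.\label{outside}
\end{equation}
Let $W=\int_{z_1-h}^{z_1}V^2dz$. The same expansion shows that, for $0<l\le h$,
\[
W\ge\frac12\int_0^l(V_1-V_1'y)^2dy-L^2l^{2s+1}\ge c\{lV_1^2+l^3(V_1')^2\}-L^2l^{2s+1}.
\]
Taking $l=h$ bounds the first two terms in the braces of (\ref{outside}) by $C(W+h^{2s+1})$. Taking $l=\min(h,c_2t^{-1/s})$, with a small constant $c_2$, gives $W\ge cl/t^2$. Therefore
\[
h^{2s+1}\le CW\max(h^{2s}t^2,\ h^{2s+1}t^{2+1/s})\le CW\max(t^{2-s},\ t^{3/2+1/s-s})=CWt^{2\eta}.
\]
The right side of (\ref{outside}) is thus at most $Ct^{2\eta}\rho(z_1)W$. By (\ref{layer}), this proves (\ref{right}).
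\end{proof}

The last lemma supplies distributions for the lower bounds. It makes a tail exactly Pareto beyond a chosen level, in the manner of Hall and Welsh (1984). Let $\gamma_0=(\gamma_-+\gamma_+)/2$. We write $P_h$ for the distribution under which $X$ is uniform on ${\cal X}$ and $Z=\log Y/\gamma_0\ge0$ has conditional hazard function $h(z|x)$.

\begin{lemma}\label{hazard}
Let $z_*$ be sufficiently large and $\varepsilon>0$ sufficiently small. Suppose that $h$ and a function $h_*(x)$ satisfy $|h-1|\le1/z_*$, $|h_*-1|\le1/z_*$ and
\[
|h(z|x)-h_*(x)|\le\varepsilon e^{-\beta z_*}(1+|z-z_*|)^4\qquad\mbox{for all }z\ge0,\ x\in{\cal X}.
\]
Let $h^\circ=h$ for $z\le z_*$ and $h^\circ=h_*$ for $z>z_*$. Then $P_{h^\circ}$ satisfies (C1) and (C2) with $\gamma=\gamma_0/h_*$. Moreover, the Kullback--Leibler divergence satisfies
\[
{\rm KL}(P_{h^\circ},P_h)\le C\varepsilon^2e^{-(1+2\beta)z_*}.
\]
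\end{lemma}

\begin{proof}[Proof of Lemma \ref{hazard}]
The conditional survival function of $Z$ under $P_{h^\circ}$ is
\[
S^\circ(z|x)=\ell_0e^{-h_*z}\exp\Big\{\int_{\min(z,z_*)}^{z_*}(h-h_*)\Big\},\qquad
\ell_0=\exp\Big\{-\int_0^{z_*}(h-h_*)\Big\}.
\]
For $z\le z_*$,
\[
\int_z^{z_*}|h-h_*|\le\varepsilon e^{-\beta z_*}(1+z_*-z)^5\le C\varepsilon e^{-\beta z}\le C\varepsilon e^{-\beta h_*z}.
\]
Since $e^{-h_*z}=y^{-1/\gamma}$ for $y=e^{\gamma_0z}$, (C2) holds when $\varepsilon$ is small. Next,
\[
{\rm KL}(P_{h^\circ},P_h)=\int_{\cal X}\int_{z_*}^\infty S^\circ\{h_*\log(h_*/h)-h_*+h\}\,dz\,dx .
\]
The expression in braces is at most $C(h-h_*)^2$, and $S^\circ\le Ce^{-z_*}e^{-(z-z_*)/2}$ for $z\ge z_*$. This gives the bound.
\end{proof}

\subsection*{Appendix C: Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
We condition on the first $m$ observations. Note that the dimension condition of Lemma \ref{lowdim} holds whenever $p<p_*$.

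Under $H_0$, we work on the event of Lemma \ref{pilot}, on which (\ref{small}) holds. By (\ref{relations}), (\ref{MQ}) and Lemma \ref{stats},
\[
E[T_0]\ge\frac1{4B^2},\qquad\Var T_0=o(1),\qquad E[T_2]\le C\tau^\beta,\qquad\Var T_2\le C\tau^{2\beta}.
\]
If $p<p_*$, Lemmas \ref{stats} and \ref{lowdim} also give $E[T_1]\le Cr^2$ and $\Var T_1\le Cr^4$. By Chebyshev's inequality, we can fix $K$ so that the unconditional probability of rejection is at most $\alpha/2$.

Under $H_1(\delta)$, we have $\|v\|_2\ge\delta/\gamma_+$, because $\hat\gamma\in{\cal G}$. Let $K'$ be a large constant. We show in each of three cases that the conditional probability of acceptance is at most $\alpha/2$.

First, suppose that $M<m_0$. Then $E[T_0]\le1/(16B^2)$ and $\Var T_0\le C/k$. Hence $T_0$ leads to rejection with probability $1-o(1)$.

Second, suppose that $Q>K'\tau^\beta$. For large $K'$, we have $E[T_2]\ge cQ\ge2K\tau^\beta$. By (\ref{MQ}) and (\ref{relations}),
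\[
P(T_2\le K\tau^\beta)\le\frac{C(1+t^2Q)}{kQ^2}\le\frac C{K'^2}+o(1).
\]
We fix $K'$ so that this is at most $\alpha/2$.

Third, suppose that $M\ge m_0$ and $Q\le K'\tau^\beta$, so that (\ref{small}) holds. If $p\ge p_*$, then $Q\le K'r^2$. Lemma \ref{untilt} gives $\delta\le C\sqrt{K'}\,rt^\eta$. When $p\le c_0\log n/\log\log n$, Lemma \ref{lowdim} gives $\delta\le C\sqrt{K'}\,r$. For large $C^*$, this case is therefore impossible in either assertion of the theorem. If $p<p_*$, then $\|v\|_\infty\le a/t$ by Lemma \ref{lowdim}. Since $\delta\ge C^*r$, Lemma \ref{stats} gives $E[T_1]\ge c\|v\|_2^2\ge2Kr^2$ for large $C^*$. Hence
\[
P(T_1\le Kr^2)\le Cr^2/\|v\|_2^2\le C/(C^*)^2\le\alpha/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use the mixture method (see Ingster and Suslina 2003). Let $P^\circ$ be a null distribution, and let $\mathbb M$ be the law of the sample averaged over a prior. If the prior gives mass at least $1-\epsilon$ to $H_1(\delta)$, then
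\begin{equation}
{\cal R}(\phi,\delta)\ge1-\epsilon-{\rm TV}(\mathbb M,(P^\circ)^{\otimes n}),\label{lecam}
\end{equation}
where TV is the total variation distance. In both constructions below, $\mathbb M$ is close to a product $P_{\bar h}^{\otimes n}$, and Lemma \ref{hazard} turns $P_{\bar h}$ into a null distribution. We write $x_{[q]}$ for the first $q$ coordinates of $x$, and $\varepsilon>0$ for a small constant that depends on $\alpha$.

\medskip
{\it First assertion.} Let $q=\min(p,\lceil p_*\rceil)$, $J=\lceil r^{-1/s}\rceil$ and $t_0=\beta^{-1}\log(1/r)$. By (\ref{rate}),
\begin{equation}
n^2r^{4+2/\beta+q/s}\le1,\qquad nr^{4+2/\beta}\le1.\label{budget}
\end{equation}
Divide $[0,1]^q$ into $J^q$ equal cubes with centers $x_j$. Fix a nonzero $C^\infty$ function $\psi:\mathbb R^q\to[0,1]$ supported in $\{\|y\|<1/8\}$. For signs $\omega_j\in\{-1,1\}$ and $x_{[q]}$ in the $j$th cube, put
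\[
b(x)=\varepsilon r\psi(J(x_{[q]}-x_j)),\qquad h_\omega(x)=1+b(x)\tanh\{t_0b(x)\}+\omega_jb(x).
\]
Let $P_\omega$ have hazard $1$ for $z\le t_0$ and hazard $h_\omega(x)$ for $z>t_0$. We have $|h_\omega-1|\le2\varepsilon e^{-\beta t_0}$. Lemma \ref{hazard}, with $h=1$ and $z_*=t_0$, shows that $P_\omega$ satisfies (C1) and (C2) with EVI function $\gamma_\omega=\gamma_0/h_\omega$. Since $t_0r\to0$, the chain rule gives $\|\nabla^i(\gamma_\omega-\gamma_0)\|\le C\varepsilon rJ^i$ for $0\le i\le d+1$. Since $rJ^s\le C$, (C3) holds for small $\varepsilon$.

Given $G(x)=g(x^\top\theta)$, choose a vector of length $1/(4J)$ that is orthogonal to $\theta$ and lies in the plane of the first two coordinates. Translation by this vector leaves $G$ unchanged and maps $\{b>0\}$ into $\{x\in{\cal X}:b(x)=0\}$. Therefore
\[
\|\gamma_\omega-G\|_2^2\ge\int_{b>0}\{(\gamma_\omega-G)^2+(\gamma_0-G)^2\}dx\ge\frac12\|\gamma_\omega-\gamma_0\|_2^2 .
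\]
Hence $\Delta(\gamma_\omega)\ge c\varepsilon r$ for every $\omega$.

Take the signs independent and uniform. Let $f_\pm(z|x)$ be the two possible conditional densities of $Z$, let $\bar f=(f_++f_-)/2$, and let $\bar h$ be the hazard of $\bar f$. We can write $f_\pm=\bar f(1\pm\xi)$, where
\[
|\xi|\le\tfrac12|\log(f_+/f_-)|\le Cb\,(1+z-t_0)I(z>t_0).
\]
The integral $\kappa_j$ of $\xi^2\bar f$ over $z\ge0$ and over the $j$th cube is thus at most $C\varepsilon^2r^{2+1/\beta}J^{-q}$. With an independent copy $\omega'$ of $\omega$, (\ref{budget}) gives
\[
1+\chi^2(\mathbb M,P_{\bar h}^{\otimes n})=E\Big(1+\sum_j\omega_j\omega_j'\kappa_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_j\kappa_j^2\Big)\le\exp(C\varepsilon^4).
\]

We have $\bar h=1$ for $z\le t_0$, and
\[
\bar h(z|x)=1+b\tanh(t_0b)-b\tanh\{(z-t_0)b\},\qquad z>t_0 .
\]
Thus $|\bar h-1|\le\min(b,\,b^2|z-2t_0|)$, where $b^2\le\varepsilon^2e^{-2\beta t_0}$. Apply Lemma \ref{hazard} with $h=\bar h$, $h_*=1$ and $z_*=2t_0$. It gives a null distribution $P^\circ$ with constant EVI $\gamma_0$ such that
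\[
n\,{\rm KL}(P^\circ,P_{\bar h})\le C\varepsilon^4nr^{4+2/\beta}\le C\varepsilon^4 .
\]
By the $\chi^2$ bound and Pinsker's inequality, ${\rm TV}(\mathbb M,(P^\circ)^{\otimes n})\le C\varepsilon^2$. The first assertion follows from (\ref{lecam}).

\medskip
{\it Second assertion.} Only $s<2$ needs proof. Now $p\ge\log n\ge p_*$, so $e^{-\beta t}=r^2$ and $ne^{-(1+2\beta)t}=1$. We make the tail lighter on many randomly placed balls, each of which has very small volume.

Let $q=\lfloor\log(1/r)\rfloor$, so that $q\le p$ and $q\asymp t$. Put $\sigma=c_3q^{-1/2}$ and $R_0=q\sigma$. A ball of radius $6R_0$ in $\mathbb R^q$ has volume at most $(6c_3\sqrt{2\pi e})^q$. We fix the constant $c_3$ so small that this is at most $n^{-5}$. Let
\[
\varpi=\varepsilon r^2\sigma t^{2+1/s},
\]
and note that $2^q\varpi\le\varpi/r\to0$. Take a homogeneous Poisson process in $\mathbb R^q$ with mean number $\varpi$ of points in a ball of radius $R_0$. Delete every point that has another point within distance $2R_0$, as in Mat\'ern (1960), and call the remaining set $\Xi$. This multiplies the intensity by $\exp(-2^q\varpi)$.

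Fix a nondecreasing function $\varphi$, twice continuously differentiable on $(0,\infty)$, with $\varphi(y)=y_+^s$ for $y\le1$ and $\varphi(y)=2$ for $y\ge2$. For a small constant $c_4$, define
\[
u(x)=c_4\sigma^s\sum_{\xi\in\Xi}\varphi\big(q-\|x_{[q]}-\xi\|/\sigma\big),\qquad\gamma_u(x)=\frac{\gamma_0}{1+u(x)} .
\]
Under the prior, $X$ is uniform and $Y$ is exactly Pareto with EVI $\gamma_u(X)$.

We check (C3). The function $y\mapsto\varphi(q-\|y\|)$ is constant on the unit ball, and $y/\|y\|$ is $1$-Lipschitz outside that ball. Hence the function is Lipschitz and, if $s>1$, has an $(s-1)$-H\"older gradient, with constants free of $q$. The rescaling by $\sigma\le1$ does not increase these constants. Summing over disjoint supports at most doubles them. Also, $0\le u\le2c_4\sigma^s\to0$. Thus (C3) holds when $c_4$ is small.

The law of $u(x)$ does not depend on $x$. With probability $\varpi\exp(-2^q\varpi)$, it is that of $c_4\sigma^s\varphi(D)$, where $P(D>y)=(1-y/q)^q$ on $[0,q]$. Otherwise $u(x)=0$. The density of $D$ is at most one, and $P(D>1)\ge1/4$. In particular,
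\begin{equation}
\varsigma^2:=\Var\gamma_u(x)\ge c\varpi\sigma^{2s}\ge c\varepsilon r^2t^{2\eta}.\label{variance}
\end{equation}
Moreover, $u(x)$ depends only on the Poisson points within distance $3R_0$ of $x_{[q]}$. Among $N$ independent uniform points $X_i$, the probability that some pair is within distance $6R_0$ in the first $q$ coordinates is at most $N^2n^{-5}$. This gives the following property.

\begin{enumerate}
\item[(I)] The law of $(X_i,u(X_i))_{i\le N}$ is within total variation distance $N^2n^{-5}$ of the law of $N$ independent pairs, each having independent components with the same marginal laws.
\end{enumerate}

We first use (I) with $N=n^2$ to bound $\Delta(\gamma_u)$. For $G\in{\cal N}$, let $A_G=N^{-1}\sum_i\{\gamma_u(X_i)-G(X_i)\}^2$. Under the independent law in (I), the mean of $A_G$ is at least $\varsigma^2$. We have $Nr^4\ge n$, and $\log|{\cal N}|\le C\sqrt n$ by (\ref{entropy}). Hoeffding's inequality and (I) therefore give $\min_GA_G\ge\varsigma^2-r^2$ with probability $1-o(1)$. Conditionally on $u$, the same inequality gives $A_G\le\|\gamma_u-G\|_2^2+r^2$ for all $G\in{\cal N}$ with probability $1-o(1)$. Since ${\cal N}$ is an $r$-net and $r=o(\varsigma)$, it follows from (\ref{variance}) that
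\[
\Delta(\gamma_u)\ge\varsigma/2\ge c\sqrt\varepsilon\,r(\log n)^\eta
\]
with prior probability $1-o(1)$.

We next use (I) with $N=n$. It gives ${\rm TV}(\mathbb M,P_{\bar h}^{\otimes n})\le n^{-3}$, where $\bar h$ is the hazard of the survival function $e^{-z}E[e^{-zu}]$, and $u$ now stands for a variable with the law of $u(x)$. Thus
\[
\bar h(z)=1+E[ue^{-zu}]/E[e^{-zu}].
\]
Since $E[e^{-zu}]\ge P(u=0)\ge1/2$, we have $0\le\bar h-1\le C\varpi\le1/t$. Furthermore,
\begin{align*}
|\bar h'(z)|&\le2E[u^2e^{-zu}]
\le C\varpi\sigma^{2s}\Big\{\int_0^1y^{2s}e^{-c_4z\sigma^sy^s}dy+e^{-c_4z\sigma^s}\Big\}\\
&\le\frac{C\varpi\sigma^{2s}}{(1+z\sigma^s)^{2+1/s}}
=C\varepsilon r^2\Big(\frac{t\sigma^s}{1+z\sigma^s}\Big)^{2+1/s}
\le C\varepsilon e^{-\beta t}(1+|z-t|)^3 .
\end{align*}
The last step uses $t\sigma^s\le z\sigma^s+|z-t|$. Apply Lemma \ref{hazard} with $h=\bar h$, $h_*=\bar h(t)$ and $z_*=t$. It gives a null distribution $P^\circ$ with constant EVI $\gamma_0/\bar h(t)$ and $n\,{\rm KL}(P^\circ,P_{\bar h})\le C\varepsilon^2$. Pinsker's inequality and (\ref{lecam}) now give
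\[
{\cal R}\big(\phi,\ c\sqrt\varepsilon\,r(\log n)^\eta\big)\ge1-C\varepsilon-o(1),
\]
which proves the second assertion.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} {\bf 207}, 425--517.
\item Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. {\it Ann. Statist.} {\bf 31}, 225--251.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Chesher, A. (1984). Testing for neglected heterogeneity. {\it Econometrica} {\bf 52}, 865--872.
\item Cox, D. R. (1983). Some remarks on overdispersion. {\it Biometrika} {\bf 70}, 269--274.
\item de Haan, L. and Zhou, C. (2021). Trends in extreme value indices. {\it J. Amer. Statist. Assoc.} {\bf 116}, 1265--1279.
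\item Gardes, L. and Podgorny, A. (2025). Dimension reduction for the estimation of the conditional tail index. {\it Scand. J. Statist.}
\item Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. {\it Econometric Theory} {\bf 18}, 1139--1171.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} {\bf 12}, 1079--1084.
\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} {\bf 3}, 1163--1174.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kannan, R., Lov\'asz, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. {\it Discrete Comput. Geom.} {\bf 13}, 541--559.
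\item Kiefer, N. M. (1985). Specification diagnostics based on Laguerre alternatives for econometric models of duration. {\it J. Econometrics} {\bf 28}, 135--154.
\item Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. {\it Random Structures Algorithms} {\bf 4}, 359--412.
\item Mat\'ern, B. (1960). {\it Spatial Variation}. Meddelanden fr{\aa}n Statens Skogsforskningsinstitut {\bf 49}(5).
\item Momoki, K. and Yoshida, T. (2024). Hypothesis testing for varying coefficient models in tail index regression. {\it Statistical Papers}. arXiv:2205.04176.
\item Peng, L., Li, S. and Song, X. (2026). Neyman orthogonalized specification tests for conditional tail index models. arXiv:2611.07219.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Wang, H. and Tsai, C.-L. (2009). Tail index regression. {\it J. Amer. Statist. Assoc.} {\bf 104}, 1233--1240.
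\item Yang, T. T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535.
\item Yang, T. T. (2026). Testing tail-index homogeneity via exceedance--covariate independence. arXiv:2610.21019.
\item Yoshida, T. (2022). Single-index models for extreme value index regression. arXiv:2203.05758.
\end{list}}

\end{document}
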